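# A SHORT CONVERGENCE PROOF FOR AN INFEASIBLE-INTERIOR-POINT METHOD FOR THE $P_*(\kappa)$-MATRIX LCP

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a pair $(x,s)$ with

$$s=Mx+q,\qquad x^Ts=0,\qquad (x,s)\ge 0. \tag{1.1}$$

For $y\in\mathbb R^n$, let $\pi_+$ be the sum of the positive numbers among the products $y_i[My]_i$, and let $-\pi_-$ be the sum of the negative ones. Following Kojima, Megiddo, Noma and Yoshise [6], we call $M$ a $P_*(\kappa)$-matrix if, for every $y$,

$$\pi_-\le(1+4\kappa)\pi_+,\qquad\text{that is,}\qquad y^TMy\ge-4\kappa\pi_+. \tag{1.2}$$

The case $\kappa=0$ is the monotone LCP. Throughout, $M$ satisfies (1.2) with a known $\kappa\ge0$.

Miao [9] carried the Mizuno–Todd–Ye predictor-corrector method [11] over to this class, for strictly feasible starting points. Ji and Potra [3], building on the monotone method of Potra [13], removed the feasibility requirement. Their algorithm starts from any positive, sufficiently well centered pair. One iteration costs two factorizations and at most three back-solves, and it multiplies the complementarity gap and the residual by exactly the same factor. Their main result is that, when (1.1) is solvable, the gap and the residual tend to zero linearly, and moreover:

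- accuracy $\varepsilon$ is reached in $O((1+\kappa)\sqrt n\ln(\varepsilon_0/\varepsilon))$ iterations from a nearly feasible starting point, where $\varepsilon_0$ is the initial error;
- it is reached in $O((1+\kappa)^2n\ln(\varepsilon_0/\varepsilon))$ iterations from a sufficiently large starting point of the form $(\rho_pe,\rho_de)$;
- the convergence is quadratic if a strictly complementary solution exists.

Several related methods are known. The one in [4] saves a back-solve by omitting the second corrector, which is the step that makes the two rates equal. Arbitrary positive starting points are treated in [14], and geometric LCPs in [1]. Recently Lee and Yun [7] obtained the order $(1+\kappa)^2n$ for a family of full-Newton-step methods, whose fixed reduction factor gives a linear rate. Ma, Végh and Vladu [8] gave a simple analysis of feasible path following, as well as a finer one that improves the dependence on $\kappa$.

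The purpose of this paper is to prove the whole result of [3], for the same algorithm and under the same hypotheses, from two short lemmas. No outside result beyond elementary linear algebra and calculus is used. The orders of complexity are unchanged, and the explicit linear rate is slightly better. Two misprints of [3] are corrected in Remark 2.3 and after Theorem 3.3. The simplification has three sources.

1. *One inequality controls every Newton step.* Lemma 2.1 compares a Newton direction with an arbitrary pair $(a,b)$ that has the same residual. Three choices of $(a,b)$ give the corrector estimate, the global rate and the quadratic rate.
2. *The two correctors are one Newton step with a shifted target.* The required shift is a fixed point of a scalar function that maps an interval into itself. No separate estimates of the second corrector or of its cross terms with the first are needed.
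3. *The local analysis needs no nearby solution.* A nearby complementary pair of arbitrary sign is enough, and a fixed linear system supplies one. This removes Hoffman's lemma [2], the boundedness of the iterates, the uniqueness of the optimal partition and the polyhedral description of the solution set. All four are used in [3].

The remaining ingredients are known, and are proved here for completeness. The estimates (2.5) are standard for $P_*(\kappa)$-matrices [6], [9], and subtracting a particular solution of the residual equation is a common device, used in [3, Corollary 2.2]. Lemma 3.1 is essentially [3, Lemma 3.1], an argument that goes back to [5], [10]. Comparing the predictor with a complementary pair is the idea of [3, Lemma 4.2]; see also [12]. Bounds from a fixed linear system appear in the local analysis of linear programming in [15].

Products, quotients and square roots of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For a pair $(x,s)$ we write

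$$\mu=x^Ts/n,\qquad r=s-Mx-q,$$

and we call $r$ the residual. The solution set of (1.1) is denoted by $\mathcal F^*$.

## 2. THE PREDICTOR-CORRECTOR ALGORITHM

Fix $\lambda\in[0.3,\sqrt2-1]$ and put

$$\omega=\tfrac14\sqrt{1+(1+4\kappa)^2}\le\kappa+\tfrac12,\qquad \beta=\frac{\lambda}{\lambda+2\omega},\qquad \alpha=\lambda\beta.$$

Then $0<\alpha<\beta<1$ and $\alpha<1/2$. Apart from this we need only

$$\omega(\alpha+\beta)^2\le\alpha(1-\beta),\qquad \beta-\alpha\ge\frac1{10(1+\kappa)}. \tag{2.1}$$

The first inequality follows from $(1+\lambda)^2\le2$ and $2\omega\beta^2=\alpha(1-\beta)$. The second follows from $\lambda(1-\lambda)\ge0.21$ and $\lambda+2\omega\le2(1+\kappa)$. The iterates will lie in

$$\mathcal N_\alpha=\{(x,s)>0:\ \|xs-\mu e\|\le\alpha\mu\}.$$

All search directions come from systems of the form

$$su+xv=g,\qquad Mu-v=d, \tag{2.2}$$

with $(x,s)>0$. We measure pairs of vectors in the norm

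$$\|(a,b)\|_{x,s}^2=\Big\|\frac{sa}{\sqrt{xs}}\Big\|^2+\Big\|\frac{xb}{\sqrt{xs}}\Big\|^2. \tag{2.3}$$

**LEMMA 2.1.** *The system (2.2) has a unique solution $(u,v)$. If $Ma-b=d$ and $h=(g-sa-xb)/\sqrt{xs}$, then*

$$\|uv\|\le\|ab\|+\omega\|h\|^2+\sqrt{1+2\kappa}\,\|h\|\,\|(a,b)\|_{x,s}. \tag{2.4}$$

*Proof.* Let $(u,v)$ be a solution, and put $y=u-a$ and $t=v-b$, so that $t=My$. The vectors $sy/\sqrt{xs}$ and $xt/\sqrt{xs}$ have sum $h$ and product $yt$. Hence $yt\le h^2/4$ and $\pi_+\le\|h\|^2/4$. By (1.2),

$$\|yt\|\le\sqrt{\pi_+^2+\pi_-^2}\le\omega\|h\|^2,\qquad \|(y,t)\|_{x,s}^2=\|h\|^2-2y^Tt\le(1+2\kappa)\|h\|^2. \tag{2.5}$$

With $g=d=a=b=0$, the second bound shows that the square system (2.2) is nonsingular. Finally, $uv=ab+yt+(at+by)$, and the Cauchy–Schwarz inequality gives

$$\|at+by\|\le\|at+by\|_1\le\|(a,b)\|_{x,s}\,\|(y,t)\|_{x,s}.\qquad\square$$

We now describe an iteration from $(x,s)\in\mathcal N_\alpha$. The predictor direction solves

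$$su+xv=-xs,\qquad Mu-v=r. \tag{2.6}$$

Let $\bar\theta$ be the largest number in $[0,1]$ such that

$$\|(x+\theta u)(s+\theta v)-(1-\theta)\mu e\|\le\beta(1-\theta)\mu\qquad\text{for all }\theta\in[0,\bar\theta], \tag{2.7}$$

and put

$$\bar x=x+\bar\theta u,\qquad \bar s=s+\bar\theta v,\qquad \nu=(1-\bar\theta)\mu.$$

The corrector is the Newton step from $(\bar x,\bar s)$ toward the target $(\nu-\tau)e$, where $\tau$ is a real shift:

$$\bar s\,u(\tau)+\bar x\,v(\tau)=(\nu-\tau)e-\bar x\bar s,\qquad Mu(\tau)-v(\tau)=0. \tag{2.8}$$

It produces the products

$$(\bar x+u(\tau))(\bar s+v(\tau))=(\nu-\tau)e+u(\tau)v(\tau). \tag{2.9}$$

Their mean equals $\nu$ exactly when $\tau$ is a fixed point of

$$p(\tau)=u(\tau)^Tv(\tau)/n.$$

The pair $(u(\tau),v(\tau))$ is affine in $\tau$. Thus $p$ is a polynomial of degree at most two, and one factorization with two back-solves gives the corrector for all $\tau$.

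**ALGORITHM 2.2.** *Choose $(x^0,s^0)\in\mathcal N_\alpha$ and $\varepsilon\ge0$. For $k=0,1,\dots$, put $(x,s)=(x^k,s^k)$ and perform the following steps.*

**A1.** *If $x^Ts\le\varepsilon$ and $\|r\|\le\varepsilon$, return $(x,s)$.*

**A2.** *Solve (2.6) and compute $\bar\theta_k=\bar\theta$ and $(\bar x,\bar s)$. If $\bar\theta=1$, return $(\bar x,\bar s)$.*

**A3.** *If $p(0)=0$, take $\tau=0$. Otherwise, among the fixed points of $p$ with the sign of $p(0)$, let $\tau$ be the one nearest to $0$.*

**A4.** *Put $(x^{k+1},s^{k+1})=(\bar x+u(\tau),\bar s+v(\tau))$.*

**REMARK 2.3.** This is Algorithm 2.3 of [3] in different notation. The parameters there correspond to

$$\lambda=\frac1{c+\sqrt{1+c^2}},\qquad c^2=\frac{2(1+2\kappa)^2}{1+4\kappa+8\kappa^2}\in(1,2],$$

and this $\lambda$ lies in our range. For $\theta<1$, the inequality in (2.7) reads $\|xs-\mu e+\varphi\,uv\|\le\beta\mu$ with $\varphi=\theta^2/(1-\theta)$. Solving it for $\varphi$ gives the closed formula for $\bar\theta$ used in [3].

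The first corrector of [3] is $(\bar u,\bar v)=(u(0),v(0))$. The second solves

$$\bar s\hat u+\bar x\hat v=-p(0)e,\qquad M\hat u=\hat v.$$

(Equation (2.13a) of [3] is misprinted. The system just displayed is the one required by (2.14)–(2.15) there and by the count of two factorizations.) For $\tau=\theta p(0)$ we have $(u(\tau),v(\tau))=(\bar u+\theta\hat u,\bar v+\theta\hat v)$ and

$$n(p(\tau)-\tau)=(1-\theta)\bar u^T\bar v+\theta(\bar v^T\hat u+\bar u^T\hat v)+\theta^2\hat u^T\hat v.$$

Step A3 therefore selects the least positive root of this polynomial, as [3] does.

**THEOREM 2.4.** *Algorithm 2.2 is well defined, and a pair returned in A2 solves (1.1). Every iterate satisfies*

$$(x^k,s^k)\in\mathcal N_\alpha,\qquad \mu_k=\psi_k\mu_0,\qquad r^k=\psi_kr^0,\qquad\text{where }\ \psi_k=\prod_{i<k}(1-\bar\theta_i). \tag{2.10}$$

*Proof.* We use induction on $k$. The pair $(\bar x,\bar s)$ has residual $(1-\bar\theta)r$, and by (2.6) and (2.7),

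$$\bar x\bar s\ge(1-\beta)\nu e,\qquad s\bar x+x\bar s=(2-\bar\theta)xs>0.$$

If $\bar\theta<1$, these relations force $(\bar x,\bar s)>0$. If $\bar\theta=1$, then $\bar x\bar s=0$ by (2.7), and they force $(\bar x,\bar s)\ge0$, so this pair solves (1.1).

Assume $\bar\theta<1$, and let $I=[-\alpha\nu/\sqrt n,\ \alpha\nu/\sqrt n]$. For $\tau\in I$, the right-hand side of the first equation in (2.8) has norm at most $(\alpha+\beta)\nu$. Lemma 2.1 with $(a,b)=(0,0)$, together with (2.1), gives

$$\sqrt n\,|p(\tau)|\le\|u(\tau)v(\tau)\|\le\frac{\omega(\alpha+\beta)^2}{1-\beta}\,\nu\le\alpha\nu. \tag{2.11}$$

So $p$ maps $I$ into itself. If $p(0)\ne0$, the intermediate value theorem gives a fixed point between $0$ and the endpoint of $I$ that has the sign of $p(0)$. Thus the number $\tau$ of step A3 exists and lies in $I$.

Let $(x^+,s^+)$ be the new iterate. Its residual is still $(1-\bar\theta)r$. By (2.9),

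$$x^+s^+-\nu e=u(\tau)v(\tau)-p(\tau)e,$$

which is the orthogonal projection of $u(\tau)v(\tau)$ onto $e^\perp$. Hence $\mu^+=\nu$, and $\|x^+s^+-\nu e\|\le\alpha\nu$ by (2.11). Finally,

$$x^+s^+\ge(1-\alpha)\nu e>0,\qquad \bar sx^++\bar xs^+=\bar x\bar s+(\nu-\tau)e>0,$$

so $(x^+,s^+)>0$. $\square$

## 3. GLOBAL CONVERGENCE AND ITERATION BOUNDS

From now on $\mathcal F^*$ is assumed to be nonempty. Fix any $(x^*,s^*)\in\mathcal F^*$ and define

$$\zeta=\frac{(x^0)^Ts^*+(s^0)^Tx^*}{(x^0)^Ts^0},\qquad \eta=\frac{\sqrt n\,(1+4\kappa)(2+\zeta)}{\sqrt{1-\alpha}}\,\Big\|\frac{r^0}{s^0}\Big\|_\infty.$$

We drop the iteration index when no confusion can arise.

**LEMMA 3.1.** *Every iterate satisfies*

$$\psi\,(x^Ts^0+s^Tx^0)+(1-\psi)(x^Ts^*+s^Tx^*)\le(1+4\kappa)(2+\zeta)\,n\mu. \tag{3.1}$$

*Proof.* The nonnegative pair $(x',s')=\psi(x^0,s^0)+(1-\psi)(x^*,s^*)$ has residual $\psi r^0=r$, so $s-s'=M(x-x')$. Since $(x-x')(s-s')\le xs+x's'$, condition (1.2) gives

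$$x^Ts'+s^Tx'=x^Ts+x'^Ts'-(x-x')^T(s-s')\le(1+4\kappa)(x^Ts+x'^Ts').$$

The left-hand side is that of (3.1). On the right, $x^Ts=n\mu$ and $x'^Ts'=(\psi+(1-\psi)\zeta)n\mu\le(1+\zeta)n\mu$. $\square$

The step length is governed by the product $uv$ of the predictor directions, because

$$(x+\theta u)(s+\theta v)-(1-\theta)\mu e=(1-\theta)(xs-\mu e)+\theta^2uv.$$

Let $\Delta$ be any number with $\|uv\|\le\Delta(\beta-\alpha)\mu$. Then the inequality in (2.7) holds whenever $\Delta\theta^2\le1-\theta$. Consequently $\bar\theta$ is at least the positive root $\theta_\Delta$ of $\Delta\theta^2=1-\theta$:

$$\bar\theta\ge\theta_\Delta=\frac2{1+\sqrt{1+4\Delta}}=1-\Delta\theta_\Delta^2\ge1-\Delta. \tag{3.2}$$

We put

$$\delta^*=2n(1+\kappa)(1+\eta)^2,\qquad \theta^*=\frac2{1+\sqrt{1+4\delta^*/(\beta-\alpha)}}. \tag{3.3}$$

**REMARK 3.2.** In [3], $\theta^*$ is defined by the same formula and with the same $\eta$, but with $n\sqrt{1/8+4(1+\kappa)^2(1+\eta)^4}$ in place of $\delta^*$. That number exceeds $\delta^*$, so the rate below implies the rate stated there.

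**THEOREM 3.3.** *Suppose that $\mathcal F^*\neq\emptyset$. Then $\bar\theta_k\ge\theta^*$ at every iteration, and the following statements hold.*

(i) *If $\varepsilon=0$, Algorithm 2.2 either returns a solution of (1.1) after finitely many iterations, or generates a sequence along which $(x^k)^Ts^k$ and $\|r^k\|$ tend to zero, each being multiplied by at most $1-\theta^*$ per iteration.*

(ii) *If $0<\varepsilon<\varepsilon_0:=\max\{n\mu_0,\|r^0\|\}$, it returns a nonnegative pair with $x^Ts\le\varepsilon$ and $\|r\|\le\varepsilon$ after at most*

$$\left\lceil\frac{\ln(\varepsilon_0/\varepsilon)}{|\ln(1-\theta^*)|}\right\rceil\le\Big\lceil6(1+\kappa)(1+\eta)\sqrt n\,\ln(\varepsilon_0/\varepsilon)\Big\rceil \tag{3.4}$$

*iterations.*

*Proof.* Apply Lemma 2.1 to (2.6) with $(a,b)=(0,-r)$. From $xs\ge(1-\alpha)\mu e$, $r=\psi r^0$ and (3.1) we get

$$\|(a,b)\|_{x,s}=\Big\|\frac{xr}{\sqrt{xs}}\Big\|\le\frac{\|r^0/s^0\|_\infty\ \psi\,x^Ts^0}{\sqrt{(1-\alpha)\mu}}\le\eta\sqrt{n\mu}.$$

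Hence $h=(xr-xs)/\sqrt{xs}$ has norm at most $(1+\eta)\sqrt{n\mu}$. Since $ab=0$,

$$\|uv\|\le\big(\omega+\sqrt{1+2\kappa}\big)(1+\eta)^2n\mu\le\delta^*\mu.$$

Now (3.2) gives $\bar\theta_k\ge\theta^*$, and (i) and the first bound in (3.4) follow from Theorem 2.4. For the second bound, use $|\ln(1-\theta^*)|\ge\theta^*$ and, by (2.1),

$$1/\theta^*\le1+\sqrt{\delta^*/(\beta-\alpha)}\le1+\sqrt{20n}\,(1+\kappa)(1+\eta).\qquad\square$$

If $\varepsilon\ge\varepsilon_0$, the algorithm stops at once. The definition of $\varepsilon_0$ in [3] has $\mu_0$ in place of $n\mu_0$. The factor $n$ is needed for the stopping test $x^Ts\le\varepsilon$, as the case $r^0=0$, $\mu_0=\varepsilon$, $n\ge2$ shows. With the test $\mu\le\varepsilon$, the same proof gives the bound as printed there.

**COROLLARY 3.4.** *Let $0<\varepsilon<\varepsilon_0$. Suppose that, for some $(x^*,s^*)\in\mathcal F^*$ and a constant $C$,*

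$$(2+\zeta)\,\|r^0/s^0\|_\infty\le\frac C{(1+\kappa)\sqrt n}.$$

*Then Algorithm 2.2 stops within $O((1+\kappa)\sqrt n\ln(\varepsilon_0/\varepsilon))$ iterations, where the implied constant depends only on $C$.*

*Proof.* Since $\alpha<1/2$, we have $\eta\le6C$ in (3.4). $\square$

**COROLLARY 3.5.** *Let $0<\varepsilon<\varepsilon_0$ and $(x^0,s^0)=(\rho_pe,\rho_de)>0$. Suppose that, for some $(x^*,s^*)\in\mathcal F^*$,*

$$\rho_p\ge\|x^*\|_1/n,\qquad \rho_d\ge\max\{\rho_p\|Me\|_\infty,\ \|q\|_\infty,\ \|s^*\|_1/n\}.$$

*Then Algorithm 2.2 stops within $O((1+\kappa)^2n\ln(\varepsilon_0/\varepsilon))$ iterations.*

*Proof.* This starting point lies in $\mathcal N_\alpha$, with $\zeta\le2$ and $\|r^0/s^0\|_\infty\le3$. Thus $\eta\le68(1+\kappa)\sqrt n$ in (3.4). $\square$

## 4. QUADRATIC CONVERGENCE

A solution $(x^*,s^*)$ is strictly complementary if $x^*+s^*>0$. When one exists, a third choice of $(a,b)$ in Lemma 2.1 gives the local rate.

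**THEOREM 4.1.** *Suppose that (1.1) has a strictly complementary solution. Then there are constants $\gamma$ and $\bar\gamma$, independent of $k$, such that the iterates of Algorithm 2.2 satisfy*

$$\mu_{k+1}\le\gamma\mu_k^2,\qquad \|r^{k+1}\|\le\bar\gamma\,\|r^k\|^2,\qquad k\ge1.$$

*Proof.* Take $(x^*,s^*)$ in Section 3 to be strictly complementary. The sets $B=\{i:x_i^*>0\}$ and $N=\{i:s_i^*>0\}$ partition the indices. Below, the constants in $O(\cdot)$ do not depend on $k$, and we use $\mu\le\mu_0$ freely.

For $k\ge1$ we have $1-\psi\ge\theta^*$, so (3.1) and (2.10) give

$$x_N=O(\mu),\qquad s_B=O(\mu),\qquad r=O(\mu).$$

Consider the following linear system in $(a,b)$:

$$Ma-b=r,\qquad a_N=-x_N,\qquad b_B=-s_B. \tag{4.1}$$

It is consistent, because $(x^*-x,\,s^*-s)$ solves it. Its matrix does not depend on $k$, and its right-hand side is $O(\mu)$. Its least-norm solution $(a,b)$, obtained by applying a fixed pseudoinverse to the right-hand side, is therefore $O(\mu)$.

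We apply Lemma 2.1 to (2.6) with this pair. By (4.1), for each $i$ the numbers $s_ia_i$ and $x_ib_i$ are, in some order, $-x_is_i$ and $-a_ib_i$. Hence

$$h=\frac{-xs-sa-xb}{\sqrt{xs}}=\frac{ab}{\sqrt{xs}},\qquad \|(a,b)\|_{x,s}^2=n\mu+\|h\|^2.$$

Since $xs\ge(1-\alpha)\mu e$, we obtain

$$\|ab\|=O(\mu^2),\qquad \|h\|=O(\mu^{3/2}),\qquad \|(a,b)\|_{x,s}=O(\mu^{1/2}).$$

Inequality (2.4) now yields $\|uv\|=O(\mu^2)$. So (3.2) applies with $\Delta=\gamma\mu_k$ for a constant $\gamma$, and $1-\bar\theta_k\le\gamma\mu_k$.

By (2.10), $\mu_{k+1}\le\gamma\mu_k^2$ and $\|r^{k+1}\|\le\gamma\mu_k\|r^k\|$. If $r^0\ne0$, then $\mu_k=\mu_0\|r^k\|/\|r^0\|$, and we may take $\bar\gamma=\gamma\mu_0/\|r^0\|$. If $r^0=0$, all residuals vanish. $\square$
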